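\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathbb N_0}

\begin{document}

\title{Multivariate Hermite interpolation on the cube with the minimal number of nodes and polynomially bounded Lebesgue constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that function values and gradients on the cube $[-1,1]^d$ can be interpolated by polynomials of total degree $n$ with no oversampling and no exponential amplification of the data. Let $N=\binom{n+d}{d}$. For every $d$ and every $n\ge5$ we construct $\lceil N/(d+1)\rceil$ nodes, the least possible number, for which Hermite interpolation is unisolvent with Lebesgue constant at most $n^{C(d)}$. Every node carries the value and the full gradient, except for one incomplete node when $d+1$ does not divide $N$. This is a quantitative form of the Alexander--Hirschowitz theorem. On the square, for degrees $n=18k$, we obtain a polylogarithmic Lebesgue constant. For these degrees and for targets with a $C^m$ extension, $m\ge18$, the $C^0$ and $C^1$ errors are $\mathcal O(n^{-m}\log^5n)$ and $\mathcal O(n^{2-m}\log^5n)$. Analogous results hold for derivatives of any fixed order. The error bounds carry over to tangent space interpolation of manifold-valued data in a normal neighborhood.
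\end{abstract}

\section{Introduction}

Let $K=[-1,1]^d$, and let $\PP_{d,n}$ be the space of real polynomials of total degree at most $n$, of dimension $N=\binom{n+d}{d}$. Given nodes $a_1,\dots,a_M\in K$ and a differentiable function $f$, the Hermite problem asks for $p\in\PP_{d,n}$ with
\begin{equation}\label{eq:problem}
p(a_j)=f(a_j),\qquad \nabla p(a_j)=\nabla f(a_j),\qquad j=1,\dots,M.
\end{equation}
Tangent space Hermite interpolation \cite{ZB} reduces the corresponding problem for manifold-valued data to scalar conditions of this form.

Li, Niu and Zhou \cite{LNZ} treat \eqref{eq:problem} by least squares in the $G$-Arnoldi basis of \cite{ZZYW}. Their error bounds require a fill distance of order $n^{-2}$, and hence $M\gtrsim n^{2d}$ nodes. They point out that the fit need not satisfy the interpolation conditions. Their experiments use $k\times k$ grids, which are smaller but still overdetermined. Indeed, the square of a univariate node polynomial has zero data on such a grid, so uniqueness forces $n\le2k-1$ and $N\le k(2k+1)<3k^2$ for $k\ge2$. This suggests the following question.
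\begin{quote}
Can the nodes be placed so that \eqref{eq:problem} is a square system, solved exactly, whose Lebesgue constant grows slowly with $n$?
\end{quote}

The algebraic half of the question is classical. By the theorem of Alexander and Hirschowitz \cite{AH95}, generic nodes give a system of maximal rank for $n\ge5$, and \cite{AH00} extends this to higher derivatives in large degree. These theorems give no bound for the inverse. For function values alone, much more is known. The Padua points on the square have Lebesgue constant $\mathcal O(\log^2n)$ \cite{Padua}, and Calvi and Phung \cite{CP} gave explicit nodes with polynomial growth in every dimension. Fekete points have Lebesgue constant at most $N$, but that argument does not extend to \eqref{eq:problem}. Moving a node now changes $d+1$ rows of the Vandermonde matrix, so maximality bounds only a determinant of $d+1$ fundamental polynomials and their gradients. To our knowledge, not even a subexponential bound was known for the square system \eqref{eq:problem} when $d\ge2$.

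We first solve an auxiliary problem, in which derivatives of high but bounded order are prescribed on a coarse grid. The orders are arranged so that the number of conditions at each grid point, with at most one exception, is a multiple of $d+1$. Each grid point is then replaced by a small cluster of ordinary Hermite nodes. This step reverses the collision of multiple points, a technique from algebraic geometry developed by Hirschowitz \cite{Hi}, \'Evain, and Ciliberto and Miranda; see Galuppi \cite{Ga}, in particular Proposition~18 there. The main work is to find auxiliary problems that have both this divisibility property and a small Lebesgue constant.

Section~\ref{sec:def} formulates the problem for derivatives of any fixed order, and Section~\ref{sec:split} makes the splitting step quantitative. Section~\ref{sec:leb} contains the main results: a polynomial bound in every dimension (Theorem~\ref{thm:cube}), and a polylogarithmic bound on the square along an arithmetic progression of degrees (Theorem~\ref{thm:square}). Section~\ref{sec:err} derives $C^0$ and $C^1$ error bounds and transfers them to manifolds. Section~\ref{sec:ex} works out an example.

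\section{Minimal Hermite interpolation}\label{sec:def}

Fix $d\ge1$ and a derivative order $s\ge1$. Put $\kappa=\binom{s+d}{d}$, so that $\kappa=d+1$ for problem \eqref{eq:problem}. We write $\|\cdot\|$ for the supremum norm and $\circ$ for the componentwise product. Unless stated otherwise, $C$ denotes constants that depend only on $d$ and $s$ and may change from line to line. For $n\ge2$ let
\[
\rho_n(t)=\frac{\sqrt{1-t^2}}{n}+\frac1{n^2},\qquad
\rho_n(x)=(\rho_n(x_1),\dots,\rho_n(x_d)).
\]
We use Markov's inequality $\|\partial_lp\|\le n^2\|p\|$ and the Bernstein--Markov inequality
\begin{equation}\label{eq:BM}
\rho_n(x)^\alpha|\partial^\alpha p(x)|\le C_\alpha\|p\|,\qquad p\in\PP_{d,n},\quad x\in K.
\end{equation}
Both follow from the univariate case \cite{DL}, one variable at a time.

\begin{definition}
A \emph{minimal Hermite set of degree $n$} is a set $D$ of $N$ pairs $(a,\alpha)$, with $a\in K$ and $|\alpha|\le s$, such that:
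\begin{enumerate}
\item the functionals $p\mapsto\partial^\alpha p(a)$ are linearly independent on $\PP_{d,n}$;
\item every node $a$ occurs with $\alpha=0$, and all nodes but at most one are \emph{complete}, that is, they occur with all $\kappa$ multi-indices.
\end{enumerate}
Its \emph{Lebesgue constant} $\Lambda(D)$ is the least number such that
\[
\|p\|\le\Lambda(D)\max_{(a,\alpha)\in D}\rho_n(a)^\alpha|\partial^\alpha p(a)|,\qquad p\in\PP_{d,n}.
\]
The interpolant of $f$ on $D$ is denoted by $\mathcal H_Df\in\PP_{d,n}$.
\end{definition}

Such a set has exactly $\lceil N/\kappa\rceil$ nodes, and fewer nodes cannot determine $p$. If $\kappa$ divides $N$, all nodes are complete. The scaling of the derivatives is the one suggested by \eqref{eq:BM}. Since $\rho_n\le1$, an upper bound for $\Lambda(D)$ also holds for unscaled data.

\begin{theorem}[Alexander--Hirschowitz \cite{AH95}, {\cite[Theorem 1.1]{AH00}}]\label{thm:AH}
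There is an integer $\mu_0=\mu_0(d,s)\ge s+2$ such that, for all $n\ge\mu_0-1$, all $M$, and generic $a_1,\dots,a_M$, the map
\[
p\mapsto(\partial^\alpha p(a_j))_{j\le M,\ |\alpha|\le s}
\]
has rank $\min(N,\kappa M)$ on $\PP_{d,n}$. For $s=1$ one can take $\mu_0=6$.
\end{theorem}

Here generic means outside a proper algebraic subset, so almost every choice of nodes in $(0,1)^d$ qualifies. Take $M=\lceil N/\kappa\rceil$. The functionals at the first $M-1$ nodes are independent and fewer than $N$. The value at a generic last node is independent of them, and some derivatives there complete a basis. Thus minimal Hermite sets with nodes in $(0,1)^d$ exist in every degree $n\ge\mu_0-1$. We need this fact only in finitely many degrees.

\section{Splitting of multiple nodes}\label{sec:split}

A finite set $\Gamma\subset\NN^d$ is a \emph{lower set} if $\gamma\in\Gamma$ and $0\le\gamma'\le\gamma$ imply $\gamma'\in\Gamma$. Put $\Delta_\mu=\{\gamma\in\NN^d:|\gamma|<\mu\}$, so that
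\begin{equation}\label{eq:size}
|\Delta_\mu|=\mu(\mu+1)\cdots(\mu+d-1)/d!.
\end{equation}

\begin{definition}
A lower set $\Gamma$ is \emph{divisible} if there is a vector $\nu$ of positive integers such that each section
\[
\{\beta\in\NN^d:\nu\circ\beta+r\in\Gamma\},\qquad 0\le r_l<\nu_l\quad(l=1,\dots,d),
\]
is a set $\Delta_{\mu(r)}$ with $\mu(r)\ge\mu_0$ whose cardinality is a multiple of $\kappa$.
\end{definition}

In this section the constants may also depend on an integer $L$.

\begin{lemma}\label{lem:local}
Let $\Gamma\subset\Delta_L$ be divisible, or equal to some $\Delta_\mu$ with $\mu\ge\mu_0$. Let $0<\varepsilon\le1/2$. There are $|\Gamma|$ functionals $F\mapsto\partial^\alpha F(a)$, with $a\in[0,1]^d$ and $|\alpha|\le s$, and linear combinations $\lambda_\gamma$ of them with coefficients bounded by $\varepsilon^{-C}$, such that
\[
|\lambda_\gamma F-\partial^\gamma F(0)|\le\varepsilon\|F\|_{C^L([0,1]^d)},\qquad\gamma\in\Gamma,\quad F\in C^L([0,1]^d).
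\]
Every node carries the value. All nodes are complete if $\Gamma$ is divisible, and all but at most one are complete otherwise.
\end{lemma}

\begin{proof}
If $\Gamma=\Delta_\mu$, take $\nu=(1,\dots,1)$. Let $\eta>0$ be small. For $\gamma\in\Gamma$, form the tensor product divided difference of $F$ whose nodes in the $l$th variable are $\eta\,(j\bmod\nu_l)$, $j=0,\dots,\gamma_l$. By the Hermite--Genocchi formula it equals
\[
\partial^\gamma F(0)/\gamma!+\mathcal O(\eta\|F\|_{C^L}).
\]
It is also a combination, with coefficients $\mathcal O(\eta^{-L})$, of the numbers $\partial^\beta F(\eta r)$ with $0\le r_l<\nu_l$ and $\nu\circ\beta+r\le\gamma$. Since $\Gamma$ is a lower set, these indices satisfy $\beta\in\Delta_{\mu(r)}$.

For each $\mu=\mu(r)\le L$, fix a minimal Hermite set $D'$ of degree $\mu-1$ with nodes in $(0,1)^d$. For $|\beta|<\mu$ there are constants $c_{a,\alpha}$ with
\[
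\partial^\beta T(0)=\sum_{(a,\alpha)\in D'}c_{a,\alpha}\partial^\alpha T(a),\qquad T\in\PP_{d,\mu-1}.
\]
Apply this to the Taylor polynomial of $v\mapsto F(\eta r+\delta v)$. The remainder and its derivatives of order at most $s$ are $\mathcal O(\delta^\mu\|F\|_{C^L})$ on $[0,1]^d$. Hence
\[
\partial^\beta F(\eta r)=\sum_{(a,\alpha)\in D'}c_{a,\alpha}\,\delta^{|\alpha|-|\beta|}\,\partial^\alpha F(\eta r+\delta a)+\mathcal O(\delta\|F\|_{C^L}).
\]
Altogether $\sum_r|\Delta_{\mu(r)}|=|\Gamma|$ functionals are used. Take $\delta=\eta^{L+1}$ and $\eta=c\varepsilon$, with $c>0$ a sufficiently small constant.
\end{proof}

\begin{lemma}\label{lem:split}
Let $Z\subset K$ be finite, and let $\Gamma_z\subset\Delta_L$, $z\in Z$, be lower sets with $\sum_z|\Gamma_z|=N$. Suppose that all of them are divisible, except possibly one, which equals some $\Delta_\mu$ with $\mu\ge\mu_0$. Suppose also that, for some $B\ge2$,
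\begin{equation}\label{eq:aux}
\|p\|\le B\max_{z\in Z}\max_{\gamma\in\Gamma_z}\rho_n(z)^\gamma|\partial^\gamma p(z)|,\qquad p\in\PP_{d,n}.
\end{equation}
Then there is a minimal Hermite set $D$ of degree $n$ with $\Lambda(D)\le B^C$ and
\begin{equation}\label{eq:smooth}
\|\mathcal H_Dg\|\le CB\max_{|\alpha|\le L}n^{-|\alpha|}\|\partial^\alpha g\|,\qquad g\in C^L(K).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in Z$ choose signs $\sigma_l$ with $\sigma_lz_l\le0$. The affine map $\chi_z(u)=z+\sigma\circ\rho_n(z)\circ u$ sends $[0,1]^d$ into $K$. If $x$ lies in its image, then $|x_l^2-z_l^2|\le2\rho_n(z_l)$, which gives
\[
\Bigl|\sqrt{1-x_l^2}-\sqrt{1-z_l^2}\Bigr|\le3/n.
\]
Thus $\rho_n(x_l)$ and $\rho_n(z_l)$ agree within a factor $4$. By \eqref{eq:BM}, $\|p\circ\chi_z\|_{C^L}\le C_1\|p\|$ with a constant $C_1\ge1$, where $p\circ\chi_z$ denotes composition.

Apply Lemma~\ref{lem:local} to each $\Gamma_z$ with $\varepsilon=1/(2C_1B)$, and map the nodes by $\chi_z$. This produces a list $D$ of $N$ pairs $(a,\alpha)$. The error terms contribute at most $\|p\|/2$ to the right side of \eqref{eq:aux}, so
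\begin{equation}\label{eq:absorb}
\|p\|\le2B\max_{z,\gamma}|\lambda_{z,\gamma}(p\circ\chi_z)|
\le B^C\max_{(a,\alpha)\in D}\rho_n(a)^\alpha|\partial^\alpha p(a)|.
\end{equation}
The $N$ functionals are therefore independent. Each node carries the value, so no node is repeated. Hence $D$ is a minimal Hermite set with $\Lambda(D)\le B^C$.

For $p=\mathcal H_Dg$ we have
\[
|\lambda_{z,\gamma}(p\circ\chi_z)|=|\lambda_{z,\gamma}(g\circ\chi_z)|\le2\|g\circ\chi_z\|_{C^L}.
\]
Since $\rho_n\le2/n$, the first inequality in \eqref{eq:absorb} gives \eqref{eq:smooth}.
\end{proof}

\section{The analysis of the Lebesgue constant}\label{sec:leb}

\subsection{Polynomial growth in every dimension.}

Calvi and Phung \cite{CP} constructed a sequence of distinct points $t_0,t_1,\ldots$ in $[-1,1]$ whose first $j$ terms have Lagrange Lebesgue constant $\mathcal O(j^3\log j)$. We need to repeat its first point a bounded number of times.

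\begin{lemma}\label{lem:leja}
Let $k\ge2$, $0\le j\le k$ and $0\le\tau\le R$. Put
\[
w(x)=2^j(x-t_0)^\tau\prod_{i=1}^j(x-t_i).
\]
If $t$ is a zero of $w$ of multiplicity $\nu$ and $u=w/(x-t)^\nu$, then
\[
\|w\|\le k^C,\qquad\|u\|\le k^C,\qquad|u(t)|\ge k^{-C}.
\]
The fundamental polynomials of Hermite interpolation at the zeros of $w$ have norm at most $k^C$. Here $C$ depends only on $R$.
\end{lemma}

\begin{proof}
Let $\ell_0,\dots,\ell_j$ be the Lagrange polynomials of $t_0,\dots,t_j$, so that $\sum_i|\ell_i|\le k^C$. The polynomial $W=2^j\prod_{i=0}^j(x-t_i)$ is the Chebyshev polynomial $T_{j+1}$ minus its interpolant. Hence $\|W\|\le k^C$. The leading coefficient $2^j/W'(t_i)$ of $\ell_i$ has modulus at most $2^j\|\ell_i\|$, so $|W'(t_i)|\ge k^{-C}$. Markov's inequality for $\ell_0$ gives $|t_i-t_0|\ge k^{-C}$ for $i\ge1$.

Now $w=(x-t_0)^{\tau-1}W$. By Markov's inequality, dividing a polynomial by $x-t$ at a zero $t\in[-1,1]$ multiplies its norm by at most the square of its degree. This bounds $\|w\|$ and $\|u\|$. The value $u(t)$ is either $W'(t_0)$ or $(t_i-t_0)^{\tau-1}W'(t_i)$, which gives the lower bound.

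The fundamental polynomial of $f^{(r)}(t)$ is $u(x)(x-t)^r/r!$ times the Taylor polynomial of $1/u$ at $t$ of degree $\nu-1-r$. Markov's inequality and the bounds on $u$ show that its norm is at most $k^C$.
\end{proof}

\begin{theorem}\label{thm:cube}
For every $n\ge\mu_0-1$ there is a minimal Hermite set $D_n$ of degree $n$ in $[-1,1]^d$ with
\[
\Lambda(D_n)\le n^{C},\qquad C=C(d,s).
\]
In particular, for values and gradients this holds for every $n\ge5$.
\end{theorem}

\begin{proof}
Fix a multiple $R$ of $d!\,\kappa$ with $R\ge\mu_0+d$. Write
\[
n+1=Rk+e,\qquad1\le e\le R.
\]
Theorem~\ref{thm:AH} covers any finite set of degrees, so we may assume $k>R$.

\emph{Step 1: expansion.} Let $\omega(x)=2^{k-e}(x-t_0)^e\prod_{i=1}^{k-e}(x-t_i)$, which has degree $k$, and put $\omega^\beta=\prod_l\omega(x_l)^{\beta_l}$. The products $\omega^\beta x^\alpha$ with $\alpha\in\{0,\dots,k-1\}^d$ and $k|\beta|+|\alpha|\le n$ form a basis of $\PP_{d,n}$. Thus each $p\in\PP_{d,n}$ has a unique expansion
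\begin{equation}\label{eq:expand}
p=\sum_{|\beta|\le R}\omega^\beta q_\beta,\qquad
q_\beta\in\operatorname{span}\{x^\alpha:\alpha\in\Theta_{R-|\beta|}\},
\end{equation}
where
\[
\Theta_i=\{\alpha\in\{0,\dots,k-1\}^d:|\alpha|<ik+e\}.
\]
For $i\ge d$, the set $\Theta_i$ is the whole box.

\emph{Step 2: nested conditions for the coefficients.} Label the $k$ interpolation functionals at the zeros of $\omega$ by
\[
\varphi_cf=f^{(c)}(t_0)\quad(0\le c<e),\qquad
\varphi_cf=f(t_{c-e+1})\quad(e\le c<k).
\]
For a vector $c$ of labels, put $\varphi_c=\bigotimes_l\varphi_{c_l}$. Fix $0\le i\le d$. In the first $i$ variables, order the labels as $e,\dots,k-1,0,\dots,e-1$. In the other variables keep the natural order. Let $S_i$ be the set of label vectors whose vector of positions, counted from $0$, lies in $\Theta_i$. Then $|S_i|=|\Theta_i|$, and adding up the positions gives
\begin{equation}\label{eq:Si}
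S_i=\bigl\{c:\ |c|<(i+1)e+k\,\#\{l\le i:c_l\ge e\}\bigr\}.
\end{equation}
Hence $S_0\subset S_1\subset\dots\subset S_d$, and $S_d$ contains all label vectors. Put $S_i=S_d$ for $i>d$.

Let $I_{l,j}$ be Hermite interpolation in $x_l$ at the first $j+1$ functionals of the chosen order, with $I_{l,-1}=0$. For $q$ in the span of the $x^\gamma$, $\gamma\in\Theta_i$, we have the standard identity for lower sets (see \cite{CCS})
\[
q=\sum_{\alpha\in\Theta_i}\bigotimes_l\,(I_{l,\alpha_l}-I_{l,\alpha_l-1})\,q.
\]
Indeed, for $q=x^\gamma$ only the terms with $\alpha\le\gamma$ survive, and they telescope. Each term uses only functionals $\varphi_c$ with $c\in S_i$. Lemma~\ref{lem:leja} applies to every initial segment of either order. Therefore
\begin{equation}\label{eq:qbound}
\|q\|\le k^C\max_{c\in S_i}|\varphi_cq|.
\end{equation}

\emph{Step 3: the multiple nodes.} Define
\[
i(c)=\min\{i:c\in S_i\},\qquad\mu(c)=R+1-i(c).
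\]
Let $Z=\{t_0,\dots,t_{k-e}\}^d$. For $z\in Z$, put $\nu_l=e$ if $z_l=t_0$, and $\nu_l=1$ otherwise. The labels located at $z$ have the form $c^z+r$ with $0\le r_l<\nu_l$, and $\varphi_{c^z+r}q=\partial^rq(z)$. Set
\[
\Gamma_z=\{\nu\circ\beta+r:\ 0\le r_l<\nu_l,\ |\beta|<\mu(c^z+r)\}.
\]
Counting for each $\beta$ separately gives $\sum_z|\Gamma_z|=\sum_{|\beta|\le R}|S_{R-|\beta|}|=N$.

We check that $\Gamma_z$ is a lower set. The cardinality in \eqref{eq:Si} is the same for all labels at $z$. Lowering a positive $r_l$ by one therefore does not increase $i(c)$. If $r_l=0$, lowering $\nu_l\beta_l+r_l$ by one decreases $|\beta|$ by one and increases $|c|$ by less than $e$. By \eqref{eq:Si}, $i(c)$ then grows by at most one. In both cases the new index lies in $\Gamma_z$.

If $z\ne(t_0,\dots,t_0)$, no label at $z$ belongs to $S_0$. The sections of $\Gamma_z$ are then sets $\Delta_\mu$ with $R-d+1\le\mu\le R$. For such $\mu$ the numerator in \eqref{eq:size} contains the factor $R$, so $\Gamma_z$ is divisible. If $z=(t_0,\dots,t_0)$, then $c=r$ and $i(c)=\lfloor|r|/e\rfloor$. The condition on $\gamma=e\beta+r$ becomes $\lfloor|\gamma|/e\rfloor\le R$, so $\Gamma_z=\Delta_{(R+1)e}$.

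\emph{Step 4: stability.} Suppose that $|\partial^\gamma p(z)|\le1$ for all $z\in Z$ and $\gamma\in\Gamma_z$. We show by induction on $|\beta|$ that $\|q_\beta\|\le k^C$. There are only $R+1$ stages, so the exponent remains bounded.

Let $c^z+r\in S_{R-|\beta|}$, so that $\gamma=\nu\circ\beta+r\in\Gamma_z$. A term $\omega^{\beta'}q_{\beta'}$ of \eqref{eq:expand} contributes to $\partial^\gamma p(z)$ only if $\beta'\le\beta$. The terms with $\beta'\ne\beta$ contribute at most $k^C$, by the induction hypothesis and Markov's inequality. Write $\omega^\beta=(x-z)^{\nu\circ\beta}U$. Comparing Taylor coefficients, we obtain $|\partial^r(Uq_\beta)(z)|\le k^C$. The same bound holds for all $r'\le r$, by \eqref{eq:Si}. Lemma~\ref{lem:leja} gives $\|U\|\le k^C$ and $|U(z)|\ge k^{-C}$. The Leibniz rule for $q_\beta=U^{-1}(Uq_\beta)$ now yields $|\partial^rq_\beta(z)|\le k^C$, and \eqref{eq:qbound} completes the induction.

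It follows that $\|p\|\le n^C$. Since $\rho_n\ge n^{-2}$, inequality \eqref{eq:aux} holds with $B=n^C$. Apply Lemma~\ref{lem:split} with $L=R(R+d)$.
\end{proof}

\subsection{Polylogarithmic growth on the square.}

Let $d=2$ and $k\ge2$. Put $\theta_i=i\pi/k$ and $X(\theta)=\sin k\theta$. Define
\[
E_0=\operatorname{span}\{\cos a\theta:0\le a\le k\},\qquad
E_1=\operatorname{span}\{\sin a\theta:0<a<k\}.
\]
The space $E=E_0\oplus E_1$ is the usual one for trigonometric interpolation at the $2k$ nodes $\theta_i$. Its cardinal function $\ell(\theta)=\sin(k\theta)\cot(\theta/2)/(2k)$ satisfies $|\ell|\le1$ and $\sum_i|\ell(\theta-\theta_i)|\le C\log k$. We first record the Hermite version of this classical bound.

\begin{lemma}\label{lem:trig}
Interpolation of the derivatives of orders $0,\dots,j$ at the $2k$ nodes is unisolvent in $V_j=\bigoplus_{r\le j}X^rE$. The interpolation operator $\mathcal T_j$ satisfies
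\[
\|\mathcal T_jP\|\le C_j\log k\,\max_{i,\ r\le j}k^{-r}|P^{(r)}(\theta_i)|.
\]
\end{lemma}

\begin{proof}
If $\sum_{r\le j}X^rq_r$ has zero data, then $q_0=0$, then $q_1=0$, and so on. Thus the sum is direct, $\dim V_j=2k(j+1)$, and the problem is unisolvent. By dimension, $V_j\oplus\operatorname{span}\{X^{j+1}\}$ consists of all trigonometric polynomials of degree at most $(j+1)k$.

For $0\le r\le j$, the function $X^r\ell^{j+1-r}$ vanishes to order at least $j+1$ at every node other than $0$. In the variable $t=k\theta$, its Taylor series at $0$ starts with $t^r$. Its Taylor coefficients of order at most $j$ are bounded by $C_j$, by Bernstein's inequality. Its Fourier coefficients of order $\pm(j+1)k$ are $\mathcal O(1/k)$, because those of $\ell$ of order $\pm k$ are. The top harmonic of an element of $V_j$ is proportional to that of $X^j\cos k\theta$, which is orthogonal to that of $X^{j+1}$. Hence subtracting a multiple of $X^{j+1}$ of size $\mathcal O(1/k)$ moves the function into $V_j$ without changing its data.

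Solving a unit triangular system now bounds the fundamental functions of the scaled data at $0$ by $C_j(|\ell|+1/k)$. The space $V_j$ is invariant under translation by $\pi/k$. Summing over the nodes proves the estimate.
\end{proof}

The next lemma uses the checkerboard that underlies the Xu points \cite{Xu}, together with one full side of the square.

\begin{lemma}\label{lem:checker}
Let $q(\theta,\phi)=\sum c_{ab}\cos a\theta\sin b\phi$, with real coefficients, where $a\ge0$, $0<b<k$ and $a+b\le k$. Suppose that $|q(\theta_i,\theta_j)|\le1$ whenever $0\le i,j\le k$ and either $i+j$ is even or $i=0$. Then $\|q\|\le C\log^3k$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the subgroup of the torus formed by the points $(\theta_i,\theta_j)$ with $i+j$ even. By symmetry, $|q|\le1$ on $\mathcal G$. The mean of $\mathrm e^{\mathrm i(a\theta+b\phi)}$ over $\mathcal G$ vanishes unless $2k$ divides both $a+b$ and $a-b$. In particular it vanishes for $0<|a|+|b|<2k$. Hence the part $q_0$ of $q$ with $a+b<k$ is
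\[
q_0=\frac1{|\mathcal G|}\sum_{y\in\mathcal G}q(y)\,\mathcal D(\cdot-y),\qquad
\mathcal D(\theta,\phi)=\sum_{|a|+|b|<k}\mathrm e^{\mathrm i(a\theta+b\phi)}.
\]
Put $u=(\theta+\phi)/2$ and $v=(\theta-\phi)/2$. Separating the two parities of $a+b$ gives
\[
\mathcal D=\frac{\sin ku\,\sin kv+\sin((k-1)u)\sin((k-1)v)}{\sin u\,\sin v}.
\]
As $u$ and $v$ run independently over the $2k$ nodes, $(u+v,u-v)$ covers $\mathcal G$ twice. The univariate Dirichlet kernel estimate in each of $u$ and $v$ gives $\|q_0\|\le C\log^2k$.

The remainder is $q_1=q-q_0=\sum_{0<b<k}c_{k-b,b}\cos((k-b)\theta)\sin b\phi$. Since $q(0,\cdot)\in E_1$ is bounded by $1$ at all nodes, its norm is at most $C\log k$. Thus $\|q_1(0,\cdot)\|\le C\log^2k$. The function $G(\phi)=\sum_bc_{k-b,b}\mathrm e^{\mathrm ib\phi}$ is $2\mathrm i$ times the Fourier projection of $q_1(0,\cdot)$ onto the frequencies $1,\dots,k-1$. Therefore $\|G\|\le C\log^3k$. The identity
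\[
q_1(\theta,\phi)=\tfrac12\operatorname{Im}\bigl(\mathrm e^{\mathrm ik\theta}G(\phi-\theta)+\mathrm e^{-\mathrm ik\theta}G(\phi+\theta)\bigr)
\]
finishes the proof.
\end{proof}

\begin{theorem}\label{thm:square}
Let $d=2$. Let $h$ be the least integer larger than $\mu_0$ such that $\kappa$ divides both $h(h-1)/2$ and $h(h+1)/2$, and put $R=2h$. For $s=1$ this gives $R=18$. For every degree $n=Rk$ with $k\ge2$, there is a minimal Hermite set $D_n$ with
\[
\Lambda(D_n)\le(\log n)^C.
\]
It also satisfies
\begin{equation}\label{eq:log5}
\|\mathcal H_{D_n}g\|\le C\log^5n\,\max_{|\alpha|\le R}n^{-|\alpha|}\|\partial^\alpha g\|,\qquad g\in C^R(K).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the multiple nodes.} For $0\le i,j\le k$, let $z_{ij}=(\cos\theta_i,\cos\theta_j)$ and
\[
\mu_{ij}=\begin{cases}
R+1,&i=j=0,\\
R-1,&i,j\ge1\text{ and }i+j\text{ odd},\\
R,&\text{otherwise}.
\end{cases}
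\]
Put $w_0=w_k=2$ and $w_i=1$ for $0<i<k$. Define
\[
\Gamma_{ij}=\{\gamma\in\NN^2:w_i\gamma_1+w_j\gamma_2<\mu_{ij}\}\subset\Delta_R.
\]
By the choice of $h$, $\kappa$ divides $|\Delta_h|$, $|\Delta_{h-1}|$ and their difference $h$. There are three kinds of grid points.
\begin{itemize}
\item At an interior point, $\Gamma_{ij}$ is $\Delta_{R-1}$ or $\Delta_R$, of size $h(2h\mp1)$.
\item On a side, take $\nu=(2/w_i,2/w_j)$. Each of the two sections is $\Delta_h$ or $\Delta_{h-1}$.
\item At a corner, $\Gamma_{ij}=\Delta_h$, except that $\Gamma_{00}=\Delta_{h+1}$.
\end{itemize}
Thus every set other than $\Gamma_{00}$ is divisible.

\emph{Step 2: expansion and count.} Consider the functions $X^j\cos a\theta$ with $j$ even and $0\le a\le k$, and $X^j\sin a\theta$ with $j$ odd and $0<a<k$. They are polynomials in $\cos\theta$ of exact degree $jk+a$, and every degree occurs once. Hence, for $p\in\PP_{2,n}$, the function $P(\theta,\phi)=p(\cos\theta,\cos\phi)$ has a unique expansion
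\[
P=\sum_{|\beta|\le R}P_\beta,\qquad P_\beta=X(\theta)^{\beta_1}X(\phi)^{\beta_2}q_\beta,
\]
where $q_\beta\in E_{\beta_1\bmod2}\otimes E_{\beta_2\bmod2}$ has total degree at most $(R-|\beta|)k$.

Assign to $\gamma\in\Gamma_{ij}$ the index $\beta=(w_i\gamma_1,w_j\gamma_2)$. We claim that each $\beta$ is assigned as many times as $q_\beta$ has free coefficients.
\begin{itemize}
\item For $|\beta|\le R-2$, both numbers are products of a factor $k+1$ for each even entry of $\beta$ and a factor $k-1$ for each odd entry.
\item For $|\beta|=R-1$, exactly one entry is odd. The index is assigned $k^2-1-k(k-1)/2$ times, and there are $\sum_{b=1}^{k-1}(k-b+1)$ coefficients. Both numbers equal $k(k+1)/2-1$.
\item For $|\beta|=R$, both numbers are $1$ if the entries are even, and $0$ if they are odd.
\end{itemize}
Therefore $\sum_{i,j}|\Gamma_{ij}|=N$.

\emph{Step 3: stability.} Suppose that $\rho_n(z_{ij})^\gamma|\partial^\gamma p(z_{ij})|\le1$ for all $i,j$ and all $\gamma\in\Gamma_{ij}$. The function
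\[
t\mapsto\frac{\cos(\theta_i+t/k)-\cos\theta_i}{\rho_n(\cos\theta_i)}
\]
vanishes to order $w_i$ at $0$, and its derivatives there are bounded by $R^2$. Composing Taylor expansions gives
\begin{equation}\label{eq:angle}
k^{-|\beta|}|\partial^\beta P(\theta_i,\theta_j)|\le C,\qquad|\beta|<\mu_{ij}.
\end{equation}
Since $P$ is even in each variable, the same bounds hold at the reflected nodes.

With $\mathcal T_{-1}=0$ we have
\[
P_\beta=(\mathcal T_{\beta_1}-\mathcal T_{\beta_1-1})\otimes(\mathcal T_{\beta_2}-\mathcal T_{\beta_2-1})\,P.
\]
This formula uses only derivatives of orders $\beta'\le\beta$. By \eqref{eq:angle} and Lemma~\ref{lem:trig}, $\|P_\beta\|\le C\log^2k$ for $|\beta|\le R-2$.

For the remaining terms, note that at every node
\[
k^{-|\beta|}\partial^\beta P=\pm\beta!\,q_\beta+\sum_{\beta'\le\beta,\ \beta'\ne\beta}k^{-|\beta|}\partial^\beta P_{\beta'}.
\]
Bernstein's inequality bounds each term of the sum by $C\|P_{\beta'}\|$. If $|\beta|=R-1$, it follows that $|q_\beta(\theta_i,\theta_j)|\le C\log^2k$ whenever $i+j$ is even or $ij=0$. Lemma~\ref{lem:checker}, with the variables exchanged when $\beta_1$ is odd, gives $\|P_\beta\|\le C\log^5k$. If $|\beta|=R$, then $q_\beta$ is constant, and the identity at $(0,0)$ gives the same bound.

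Thus \eqref{eq:aux} holds with $B=C\log^5n$. Apply Lemma~\ref{lem:split} with $L=R$.
\end{proof}

\section{The error analysis}\label{sec:err}

\subsection{$C^0$ and $C^1$ error analysis.}

Write $|u|_1=\max_l\|\partial_lu\|$.

\begin{theorem}\label{thm:error}
Let $m\ge s$, and let $f$ have a $C^m$ extension to a neighborhood of $K$. Let $D_n$ be a minimal Hermite set of degree $n\ge\max(m,2)$, and put $B_n=\Lambda(D_n)$. Then
\[
\|f-\mathcal H_{D_n}f\|\le C_fB_nn^{-m},\qquad
|f-\mathcal H_{D_n}f|_1\le C_fB_nn^{2-m},
\]
with $C_f$ independent of $n$. For the sets of Theorem~\ref{thm:square} and $m\ge R$, these bounds also hold with $B_n=\log^5n$.
\end{theorem}

\begin{proof}
After multiplication by a cutoff, the extension has compact support. The simultaneous approximation theorem \cite[Theorem 1]{BBL} gives $p^*\in\PP_{d,n}$ such that $g=f-p^*$ satisfies $\|\partial^\alpha g\|\le C_fn^{|\alpha|-m}$ for $|\alpha|\le m$. We have
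\[
f-\mathcal H_{D_n}f=g-\mathcal H_{D_n}g.
\]
Since $\rho_n\le2/n$, the definition of $\Lambda(D_n)$ gives $\|\mathcal H_{D_n}g\|\le C_fB_nn^{-m}$. In the second case, \eqref{eq:log5} gives the same bound. This proves the $C^0$ estimate. Markov's inequality for $\mathcal H_{D_n}g$ proves the $C^1$ estimate.
\end{proof}

For values and gradients on the square, the bound in \cite{LNZ} for both errors is $\mathcal O(n^{3-m})$, using $M\asymp n^4$ nodes. For $n=18k$, Theorem~\ref{thm:error} gains three powers of $n$ in $C^0$ and one in $C^1$, up to logarithms, using about $n^2/6$ nodes. In any dimension, the sets of Theorem~\ref{thm:cube} give superalgebraic convergence for targets with a $C^\infty$ extension.

\subsection{The error propagation to the manifold.}

\begin{theorem}
Let $s=1$, and let $\mathcal M$ be a complete Riemannian manifold, smoothly embedded in a Euclidean space. Let $f:K\to\mathcal M$ have a $C^m$ extension with values in a normal neighborhood of $q_0$. Put
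\[
w=\operatorname{Log}_{q_0}f,\qquad\widehat w=\mathcal H_{D_n}w,\qquad\widehat f=\operatorname{Exp}_{q_0}\widehat w,
\]
where the interpolation is componentwise. Then $\partial^\alpha\widehat f(a)=\partial^\alpha f(a)$ for all $(a,\alpha)\in D_n$. If $B_n$ is as in Theorem~\ref{thm:error} and $B_nn^{-m}$ is bounded, then
\[
\sup_K\operatorname{dist}_{\mathcal M}(f,\widehat f)\le C_fB_nn^{-m},\qquad
|f-\widehat f|_1\le C_fB_nn^{2-m}.
\]
\end{theorem}

\begin{proof}
The interpolation conditions follow from the chain rule. For the estimates we argue as in \cite[Section 5]{LNZ}. By Theorem~\ref{thm:error}, $w(K)$ and $\widehat w(K)$ lie in a fixed ball of $T_{q_0}\mathcal M$. On this ball, $\operatorname{Exp}_{q_0}$ and its differential are Lipschitz. Hence, pointwise,
\[
\operatorname{dist}_{\mathcal M}(f,\widehat f)\le C_f|w-\widehat w|,\qquad
|\partial_lf-\partial_l\widehat f|\le C_f\bigl(|\partial_lw-\partial_l\widehat w|+|w-\widehat w|\,|\partial_lw|\bigr).
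\]
Apply Theorem~\ref{thm:error} to the components of $w$.
\end{proof}

\section{Example}\label{sec:ex}

Take $s=1$ and $n=36$ in Theorem~\ref{thm:square}, so that $k=2$ and $N=703$. The auxiliary grid is $\{-1,0,1\}^2$, and the construction gives the following clusters.
\begin{center}
\begin{tabular}{lcc}
\hline
Grid points & Conditions per point & Nodes per cluster\\
\hline
$(0,0)$ & 171 & 57\\
$(1,0),\ (0,1)$ & 90 & 30\\
$(-1,0),\ (0,-1)$ & 81 & 27\\
$(1,-1),\ (-1,1),\ (-1,-1)$ & 45 & 15\\
$(1,1)$ & 55 & 19\\
\hline
\end{tabular}
\end{center}
There are $235$ nodes. Of these, $234$ carry the value and the gradient, and one carries only the value. The same five cluster types serve for every degree $n=18k$, $k\ge2$.

\section{Conclusion}

On the cube, values and gradients can be interpolated at the minimal number of nodes with a polynomially bounded Lebesgue constant, in every dimension and every degree $n\ge5$. On the square, the growth is polylogarithmic for $n=18k$.

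These results are asymptotic. The exponents of the Lebesgue constants are large and have not been optimized. The nodes form tight clusters, built from finitely many generic patterns, and we make no claim about performance at small degrees. We leave open whether polylogarithmic growth is possible for Hermite data in all degrees and dimensions, and whether the Padua rate $\log^2n$ can be attained on the square.

\end{document}
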